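# The f-Adjusted Graph Laplacian on Arbitrary Point Clouds: a Sharp Threshold for the Geometric Interpretation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kurras, von Luxburg and Blanchard introduced $\mathbf f$-adjusting, a re-weighting of a neighborhood graph that changes its normalized Laplacian only on the diagonal. For i.i.d. samples from a smooth density, they proved that it can produce the volumes and hyperplane cuts of a second density $\overline p$. We remove the sampling model. Take any point cloud in dimension $d\ge2$ whose fill distance $\delta$ is small against the connection radius $r$, and whose degree ratio is at most polynomial in $1/r$. From the unweighted $r$-graph and the values of $\overline p$ we compute a vector $\mathbf f$ for which volumes, cuts along curved surfaces, optimal normalized cuts and the spectrum all converge to those of $\overline p$. The condition $\delta=o(r)$ is sharp: without it there are point clouds on which no re-weighting of the edges succeeds. Under a stronger degree condition, the convergence result also holds for Gaussian and weighted $k$NN graphs.

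## 1. Introduction

Suppose that we observe a neighborhood graph $G$ of bandwidth $r$, but not the points $x_1,\dots,x_n$ behind it. We want to re-weight $G$ so that its volumes and cuts describe a density $\overline p$ of our choice. Kurras et al. (2014) call this the Geometric Graph Adjustment Problem. Their Theorem 4.3 identifies the diagonal modifications of the normalized Laplacian as the $\mathbf f$-adjustments. Their Propositions 5.1 and 5.2 show that such a modification solves the problem for a fixed hyperplane. They assume an i.i.d. sample from a twice differentiable density and, for the $r$-graph, that $nr^{d+1}/\log n\to\infty$.

We ask for which point clouds a diagonal modification can solve the problem. Smoothness and randomness turn out to be unnecessary. Theorem 5.1 improves on the original result as follows.

(a) The points are deterministic and need only fill the domain at a scale $\delta=o(r)$, subject to a bound on the degree ratio. For random $r$-graphs this covers every distribution that is bounded from below, as soon as $nr^d/\log n\to\infty$.

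(b) Volumes and cuts come with error bounds, simultaneously for all surfaces of bounded curvature and thickness.

(c) The best normalized cut among all $2^n$ vertex sets converges, and so does the spectrum.

(d) The condition $\delta=o(r)$ cannot be weakened, even if coordinates are known and arbitrary edge weights are allowed (Theorem 5.2).

There are two obstacles. The *geometric* one is that counting neighbors no longer measures lengths or volumes. The *algebraic* one is that a diagonal modification has a single parameter per vertex, which sets both its volume and its edge weights. The two are coupled through the original degree, which may now vary wildly. All proofs are in the supplement after the references.

## 2. Applications

Two situations show what is gained.

### 2.1. Removing a density that jumps

To remove density information, Kurras et al. use the inverse degrees, $\mathbf f=\mathbf d^{-1}$. Suppose that one half of a region has been sampled more intensively than the other. Then this choice creates a false bottleneck along the interface.

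**Proposition 2.1 (False Bottleneck).** *Let $p$ be a density on the unit ball with constant values $p_-<p_+$ on the two sides of a central hyperplane $H$. Let $H'$ be a central hyperplane orthogonal to $H$. Build the $r$-graph on an i.i.d. sample, with $r\to0$ and $nr^d/\log n\to\infty$. Almost surely, for large $n$, its $\mathbf d^{-1}$-adjustment satisfies*
$$\mathrm{cut}(H)\le C_d\,(p_-/p_+)\,\mathrm{cut}(H').$$

Under the uniform density the two cuts have equal weight, so for a large jump no global scaling repairs the error. Our adjustment gives both cuts the correct limit.

### 2.2. Data without a sampling density

Measurement sites may be chosen adaptively, concentrated along roads, or duplicated many times. Such data have no density to estimate. Theorem 5.1 still applies, and for constant $\overline p$ it needs no information on the individual vertices beyond the graph.

## 3. The f-Adjusted Graph Laplacian

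Let $G$ have vertex set $V=\{1,\dots,n\}$, symmetric weights $w_{ij}\ge0$ and degrees $d_i=\sum_jw_{ij}>0$. Its **degree ratio** is $\Delta=\max_i d_i/\min_i d_i$.

For $\mathbf f\in\mathbb R^n_{>0}$ put $a_i=\sqrt{f_i/d_i}$. The **$\mathbf f$-adjusted graph** has weights $a_iw_{ij}a_j$ for $i\ne j$. Its selfloops, possibly negative, are chosen so that vertex $i$ has degree $f_i$. Its normalized Laplacian $\mathcal L_{\mathbf f}$ agrees with that of $G$ off the diagonal. The Rayleigh quotient of $\mathcal L_{\mathbf f}$ at the vector $(\sqrt{f_i}\,u_i)_i$ is
$$\frac{\frac12\sum_{i,j}a_iw_{ij}a_j(u_i-u_j)^2}{\sum_if_iu_i^2}.\tag{1}$$
If that vector is an eigenvector, we call $u$ a **score vector**.

## 4. Algebraic Interpretation

Consider a small group of nearby vertices. Its contribution to cuts is governed by $\sum a_i$, and its volume is $\sum a_i^2d_i$. We use two devices to control these sums separately.

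### 4.1. Balancing within a cell

If the group is large enough, an uneven choice of weights sets both sums at once.

**Lemma 4.1 (Balancing).** *Let $Q\subseteq V$ and $M,\theta>0$ satisfy*
$$2\theta\max_{i\in Q}d_i^{-1}\le M\le\theta\sum_{i\in Q}d_i^{-1}.$$
*Then one can compute numbers $0<m_i\le3\theta/d_i$ with $\sum_Qm_i=M=\theta^{-1}\sum_Qm_i^2d_i$.*

### 4.2. Storing volume on a path

Balancing fails when the degrees differ too much. In that case we store volume on induced paths whose vertices are alternately heavy and light. For $\beta\ge1$ and an integer $J\ge1$, put
$$\psi_0=\beta,\qquad\psi_{2k}=\beta^{1-k/J},\quad\psi_{2k-1}=1/\psi_{2k}\quad(1\le k\le J),\qquad\psi_k=1\quad(k>2J).\tag{2}$$
Then $1\le\psi_k\psi_{k+1}\le\beta^{1/J}$, and $\psi_k>1$ only if $k\le2J-2$. So the path can carry a huge volume on edges of moderate weight, and its far end can be attached to an ordinary graph.

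## 5. Geometric Interpretation

### 5.1. Geometric graphs

Let $d\ge2$, and let $\mathcal X\subset\mathbb R^d$ be the closure of a bounded connected open set with smooth boundary. Let $\overline p$ be a positive Lipschitz probability density on $\mathcal X$. The points $x_1,\dots,x_n\in\mathcal X$ are arbitrary, with **fill distance**
$$\delta=\max_{x\in\mathcal X}\min_i\|x-x_i\|.$$
We write $\overline p_i=\overline p(x_i)$ and $V(A)=\{i:x_i\in A\}$.

Let $\kappa(s)$ be $\mathbf 1\{s\le1\}$ or $e^{-s^2/2}$. We take $w_{ij}=\kappa(\|x_i-x_j\|/r)$, except that edges longer than $r\log(1/r)$ may be missing. This includes the $r$-graph, the Gaussian graph and, by Corollary 5.7, the Gaussian weighted $k$NN graph.

Fix $\tau>0$ and an integer $K\ge1$. A set $A\subset\mathbb R^d$ is **regular** if $\partial A$ is a $C^2$ hypersurface that is touched at each point by balls of radius $\tau$ inside and outside $A$. Half-spaces are regular. We put
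$$\mathrm{vol}_{\overline p}(A)=\int_{A\cap\mathcal X}\overline p,\qquad\mathrm{cut}_{\overline p}(A)=\int_{\partial A\cap\mathcal X^\circ}\overline p,\qquad\varepsilon_r(A)=\int_{\partial A}e^{-\mathrm{dist}(\cdot,\partial\mathcal X)/r}.$$
The boundary term $\varepsilon_r(A)$ is $O(r)$ if $\partial A$ meets $\partial\mathcal X$ transversally. It tends to zero whenever $\partial A\cap\partial\mathcal X$ has zero area.

For $q\in\{1,2\}$ let $I_q(u)=\int_{\mathcal X^\circ}\overline p\,\|\nabla u\|^q$, read as a weighted total variation if $q=1$. The formula $\mathrm{cut}_{\overline p}(A)=I_1(\mathbf 1_A)$ extends cuts to all measurable sets. Positive constants $c,C,\dots$ depend only on $\mathcal X,\overline p,\tau,K$.

### 5.2. The adjustment theorem

Let $\sigma_q=\int\kappa(\|z\|)|z_1|^q\,dz$. Given $\mathbf f$ and a global scale $\theta>0$, we normalize the volumes and cuts of the $\mathbf f$-adjusted graph as
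$$\mathrm{Vol}(S)=\frac{r^d}{\theta}\sum_{i\in S}f_i,\qquad\mathrm{Cut}(S)=\frac{2r^{d-1}}{\sigma_1}\sum_{i\in S,\,j\notin S}a_iw_{ij}a_j.$$
Put $\mathrm{NCut}(S)=\mathrm{Cut}(S)\big(\mathrm{Vol}(S)^{-1}+\mathrm{Vol}(V\setminus S)^{-1}\big)$, and define $\mathrm{NCut}_{\overline p}$ analogously.

**Theorem 5.1 (Adjusting Arbitrary Point Clouds).** *There are constants $C_0,t_0$ with the following property. Let $t\le t_0$, and assume one of:*

*(A) $t\ge C_0\,(r+\Delta^{1/d}\delta/r)$;*

*(B) $G$ is the $r$-graph, $\Delta\le r^{-K}$, and $t\ge C_0\,(r^{1/4}+\delta/r)$.*

*From the weights $w_{ij}$, the values $\overline p_i$ and the parameters $d,r,K,t$, one can compute $\mathbf f\in\mathbb R^n_{>0}$ and $\theta>0$ in time polynomial in $n$ such that the following hold.*

1. **Volumes.** *There are a map $\Pi:\mathcal X\to V$ with $\|x_{\Pi(x)}-x\|\le Ct$ and a function $c\le\omega\le C$ with $\|\omega-\overline p\|_{L^1}\le Ct$, such that $\mathrm{Vol}(S)=\int_{\Pi^{-1}(S)}\omega$ for all $S\subseteq V$. In particular, for all regular $A$,*
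$$|\mathrm{Vol}(V(A))-\mathrm{vol}_{\overline p}(A)|\le Ct.$$

2. **Cuts.** *For all regular $A$,*
$$|\mathrm{Cut}(V(A))-\mathrm{cut}_{\overline p}(A)|\le C\,(t+\varepsilon_r(A)).$$

*Along any sequence of such instances with $t\to0$, we further have:*

3. **Optimal cuts.** *$\min_S\mathrm{NCut}(S)\to\min_A\mathrm{NCut}_{\overline p}(A)$. For minimizers $S$, the functions $\mathbf 1_S\circ\Pi$ are relatively compact in $L^1$, and every limit is the indicator of a minimizer.*

4. **Spectrum.** *For each $k$, the number $2\theta\lambda_k(\mathcal L_{\mathbf f})/(\sigma_2r^2)$ tends to the $k$-th Neumann eigenvalue of $-\overline p^{-1}\mathrm{div}(\overline p\,\nabla\cdot)$. The corresponding $\mathrm{Vol}$-orthonormal score vectors, composed with $\Pi$, converge in $L^2$ along subsequences to corresponding orthonormal eigenfunctions.*

Since $\Delta\le n$ for the $r$-graph, the degree condition in (B) holds whenever $n\le r^{-K}$.

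To compare with arbitrary re-weightings, let $A_{\nu,s}=\{x:\langle x,\nu\rangle\le s\}$ and
$$\mathrm{err}=\sup_{\|\nu\|=1}\int_{\mathbb R}\big|\mathrm{Cut}(V(A_{\nu,s}))-\mathrm{cut}_{\overline p}(A_{\nu,s})\big|\,ds.$$
Part 2 gives $\mathrm{err}\le Ct$, because $\int\varepsilon_r(A_{\nu,s})\,ds\le Cr$. In the other direction, a coarse grid offers too few edge directions to imitate surface area.

**Theorem 5.2 (Sharp Threshold).** *Let $0<\eta\le1$ and let $r$ be small. There is a point cloud with $\delta\le\eta r$ and $\Delta\le C$ such that every assignment of real weights to the edges of its $r$-graph has $\mathrm{err}\ge\eta^2/(64d)$.*

### 5.3. Construction of f

Let $G_1$ be the unweighted graph of all pairs with $w_{ij}\ge\kappa(1)$, which is the $r$-graph. Let $h$ be its hop distance and $N_k(i)=\{j:h(i,j)\le k\}$.

We first need short distances to an accuracy well below $r$. We obtain them by comparing a thin intersection of two hop balls with a thick one. The gap between the two magnifies changes in the distance of the centers, so inverting this relation reduces errors.

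**Lemma 5.3 (Lengths).** *Fix an even $R\ge20$, and let $\delta/r+r$ be small enough. After $N$ rounds of a polynomial-time iteration on $G_1$, all ratios $\|x_i-x_j\|/r$ with $h(i,j)\le R$ are known up to an error $C_R\big(\delta/r+r+(5/6)^N\big)$.*

From now on assume (A) or (B). Lengths give local coordinates, in which we measure how much space each group of vertices represents.

**Lemma 5.4 (Cells).** *One can compute a partition of $V$ into cells $Q$, and numbers $ct^d\le M_Q\le Ct^d$, with the following properties.*

- *Each cell contains $V(B(x_z,tr))$ for some vertex $z$.*
- *There are a partition $(\mathcal X_Q)$ of $\mathcal X$ and a function $\rho$ such that $\int_{\mathcal X_Q}\rho=r^dM_Q$ and $\mathcal X_Q\cup\{x_i:i\in Q\}$ has diameter at most $Ctr$.*
- *We have $1-Ct\le\rho\le3$, and $\rho\le1+Ct$ at distance more than $Ctr$ from $\partial\mathcal X$.*

Suppose that each $M_Q$ is divided into positive masses $m_i$, $i\in Q$. Dividing $\mathcal X_Q$ accordingly gives a map $T:\mathcal X\to V$ with
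$$\|x_{T(x)}-x\|\le Ctr,\qquad\int_{T^{-1}(i)}\rho=r^dm_i.\tag{3}$$
We call $a_i^0=m_i\sqrt{\overline p_i}$ the **reference weights**. For $u:V\to\mathbb R$ define
$$E_q(u)=\frac{r^{d-q}}{\sigma_q}\sum_{i,j}a_iw_{ij}a_j|u_i-u_j|^q,$$
and define $E^0_q$ in the same way from $\mathbf a^0$. Note that $E_1(\mathbf 1_S)=\mathrm{Cut}(S)$.

The reference weights will give the right cuts, but in general the wrong volumes. The next lemma corrects the volumes, using Section 4.1 in case (A) and Section 4.2 in case (B). Its last part ensures that the correction creates no new bottleneck.

**Lemma 5.5 (Volume Correction).** *One can compute masses $m_i$ as above, a vector $\mathbf a>0$, a number $\theta>0$, and a partition of $V$ into blocks $U$ of diameter at most $Ct$, with the following properties. Put $f_i=a_i^2d_i$ and $m_i'=f_i/(\theta\overline p_i)$.*

*(i) Every block has $\big|\sum_Um_i'\big/\sum_Um_i-1\big|\le t$.*

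*(ii) $|E_1-E_1^0|\le Ct$ at $\mathbf 1_{V(A)}$ for every regular $A$, and $|E_q-E_q^0|\le Ct$ at the restriction of every $1$-Lipschitz function.*

*(iii) For $q\in\{1,2\}$ and every $u$, there are $\tilde u:V\to\mathbb R$ and numbers $\bar u_U$ with $E_q^0(\tilde u)\le E_q(u)$ and*
$$r^d\sum_U\sum_{i\in U}\big(m_i'|u_i-\bar u_U|^q+m_i|\tilde u_i-\bar u_U|^q\big)\le Cr^{1/(d+1)}E_q(u).$$

### 5.4. Convergence of cut weights

By (3), sums over the reference graph are integrals whose arguments are displaced by much less than $r$. This leads to the following limits.

**Lemma 5.6 (Reference Cuts).** *For regular $A$,*
$$|E_1^0(\mathbf 1_{V(A)})-\mathrm{cut}_{\overline p}(A)|\le C(t+\varepsilon_r(A)).$$
*As $t\to0$, we have $E_q^0(u|_V)\to I_q(u)$ for $u\in C_c^\infty(\mathbb R^d)$. If $\|u_n\circ T\|_{L^q}$ and $E_q^0(u_n)$ are bounded, then $u_n\circ T$ is relatively compact in $L^q$. Along any subsequence with limit $u$, we have $I_q(u)\le\liminf E_q^0(u_n)$.*

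### 5.5. Consequences for random samples

**Corollary 5.7 (Random Samples).** *Let the points be i.i.d. from a distribution $P$ on $\mathcal X$, and let $r\to0$ and $\eta_n:=(\log n/(nr^d))^{1/d}\to0$. Constants may now depend on $P$.*

*(i) Let $P$ have a measurable density between two positive constants. Let $G$ be the $r$-graph, the Gaussian graph, or the Gaussian weighted $k$NN graph with $(k/n)^{1/d}\ge r^\alpha$ for some $\alpha\in(0,1)$. Almost surely, (A) holds for large $n$ with $t=C(r+\eta_n)$. Moreover, $\mathrm{Vol}(V(A))\to\mathrm{vol}_{\overline p}(A)$ almost surely for every measurable $A$.*

*(ii) Let $P$ dominate a positive multiple of Lebesgue measure on $\mathcal X$, and let $G$ be the $r$-graph. Almost surely, (B) holds for large $n$ with $K=d+1$ and $t=C(r^{1/4}+\eta_n)$.*

Part (ii) allows unbounded densities, singular components and atoms.

## 6. Further Related Work

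Degree normalization removes a smooth sampling density from the limit of graph Laplacians (Coifman & Lafon, 2006; Hein et al., 2007). García Trillos et al. (2017) treat fixed cuts along sets of finite perimeter, for uniform or smooth densities. For a single cut in that setting their rates are faster than ours, and they allow sparser graphs. Optimal cuts are studied by García Trillos & Slepčev (2016) and García Trillos et al. (2016), and with rates by García Trillos et al. (2022). In these results the sampling density is continuous and determines the limit. We use their method of transport maps and compactness for parts 3 and 4 of Theorem 5.1.

The closest deterministic result is due to Burago et al. (2014). They prove spectral convergence, with rates, for arbitrary nets on closed manifolds, and our reference weights follow their construction. Their vertex masses are part of the input, for example as Voronoi volumes. Their volumes are also not tied to the degrees of the given graph, so their operator is in general not a diagonal modification of its normalized Laplacian.

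Lemma 5.3 is a tool in the spirit of Beckman & Quarles (1953). Arias-Castro et al. (2021) estimate distances in arbitrary dense point sets from hop counts, with an additive error $r$. We use their path argument. Dani et al. (2022) get below $r$ for uniform samples by counting common neighbors, and then triangulate from landmarks, as we do. Huang et al. (2024; 2026) recover distances from random edges whose probabilities decrease with distance.

## 7. Discussion

For $r$-graphs with polynomial degree ratio, diagonal modifications solve the adjustment problem whenever $\delta=o(r)$. In the worst case, arbitrary re-weightings need the same condition. Restricting to the diagonal therefore costs nothing in the threshold.

Several questions remain open. The worst-case dependence of the error on $\delta/r$ lies between $(\delta/r)^2$ and $\delta/r$, and we do not determine the exponent. Parts 3 and 4 of Theorem 5.1 have no rate, case (B) is proved only for the $r$-graph, and $d=1$ is not covered. The running time is polynomial for fixed $d$ and $K$, but we have not tried to make it practical.

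## Supplement: Proofs

We set $J=12(K+1)$ and use Lemma 5.3 with $R=4J+40$. Then $C_0$ is chosen large, and finally $t_0$ small. In S.2–S.4, **all lengths are measured in units of $r$**.

### S.1. Proof of Lemma 4.1

Put $s=M/(\theta\sum_Qd_i^{-1})\in(0,1]$. Give each $i\in Q$ a probability proportional to $d_i^{-1}$. Each probability is at most $s/2$, so a greedy choice yields a subset of probability $\pi\in[s/2,s)$. On and off this subset, respectively, define
$$Y=s+\sqrt{s(1-s)\tfrac{1-\pi}{\pi}},\qquad Y=s-\sqrt{s(1-s)\tfrac{\pi}{1-\pi}}.$$
Then $\mathbb EY=\mathbb EY^2=s$. Moreover $Y>0$ since $\pi<s$, and $Y\le1+\sqrt2$ since $\pi\ge s/2$. Take $m_i=\theta Y_i/d_i$. ∎

### S.2. Proof of Lemma 5.3

Constants may depend on $R$. Write $\ell_{ij}=\|x_i-x_j\|$ and $\vartheta=C(\delta/r+r)$. The rescaled boundary has curvature $O(r)$. Hence every vertex $i$ has a closed half-space $\mathcal P$ such that, within $B(x_i,5R)$:

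- $\mathcal X$ lies in $\mathcal P$ and contains all points of $\mathcal P$ at distance at least $\vartheta$ from $\partial\mathcal P$;
- every point of $\mathcal P$ is within $\vartheta$ of a sample point.

*Rounding* means passing to such a sample point. Subdividing a segment and rounding gives, for integers $1\le k\le R$,
$$\ell_{ij}\le k(1-2\vartheta)\ \Longrightarrow\ h(i,j)\le k\ \Longrightarrow\ \ell_{ij}\le k.\tag{4}$$

**The iteration.** The function
$$\gamma(s)=\sqrt{R^2-s^2/4}-\sqrt{R^2/4-s^2/4}$$
increases on $[0,R]$ to $\sqrt3R/2$. On $[R-1,R)$ it satisfies
$$\gamma'\ge\tfrac{R-1}{4R}\big(\sqrt{2R}-2/\sqrt3\big)\ge6/5.$$
Let $g$ be the inverse of $\gamma|_{[R-1,R]}$, extended by constants on both sides. It is nondecreasing and $5/6$-Lipschitz.

Consider symmetric arrays $\xi$ with $\xi_{ii}=0$, and with $\xi_{ij}=\infty$ exactly if $h(i,j)>R$. We view $\ell$ as such an array. For $h(i,l)\le R$ define
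$$\Gamma_\xi(i,l)=g\Big(\max_{v\in N_R(i)\cap N_R(l)}\ \min_{u\in N_{R/2}(i)\cap N_{R/2}(l)}\xi_{uv}\Big).$$
Both index sets are nonempty. For $1\le k=h(i,j)\le R$ define
$$(\Psi\xi)_{ij}=\max\Big\{\max_{l\in N_{R-k}(j)}\Gamma_\xi(i,l),\ \max_{l\in N_{R-k}(i)}\Gamma_\xi(j,l)\Big\}-(R-k).$$
The map $\Psi$ is a $5/6$-contraction in the maximum norm on the finite entries. We iterate it from the hop distances. It suffices to prove $\|\Psi\ell-\ell\|_\infty\le C\vartheta$. We first show that
$$\Gamma_\ell(i,l)=\max\{R-1,\ell_{il}\}+O(\vartheta).\tag{5}$$
Put $s=\ell_{il}$, and choose the origin so that $x_i=-z$ and $x_l=z$.

**Lower bound in (5).** As $d\ge2$, there is a unit vector $\nu\perp z$. Choose its sign so that the ray $\mathbb R_{\ge0}\nu$ lies in $\mathcal P$. Round the point $(\sqrt{R^2-s^2/4}-C\vartheta)\nu$ to $x_v$. By (4), $v\in N_R(i)\cap N_R(l)$. By the parallelogram law, every $u$ in the minimum has $\|x_u\|^2\le R^2/4-s^2/4$. Thus $\ell_{uv}\ge\gamma(s)-O(\vartheta)$, and we apply $g$.

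**Upper bound in (5).** Put $b=R/2-(R+1)\vartheta$. If $s\ge2b$, use $g\le R$. Otherwise take any $v$ in the maximum, and let $y$ be the point of $B(z,b)\cap B(-z,b)$ nearest to $x_v$. We claim that $w=x_v-y$ satisfies
$$\|w\|\le\sqrt{R^2-s^2/4}-\sqrt{b^2-s^2/4}.\tag{6}$$
By the optimality conditions, $w=\alpha_1(y+z)+\alpha_2(y-z)$, with nonnegative multipliers that vanish for inactive constraints. By symmetry assume $\alpha_1\ge\alpha_2$.

If $\alpha_2=0$, then $\|w\|\le R-b$, which implies (6). If $\alpha_2>0$, then $y\perp z$ and $\|y\|^2=b^2-s^2/4$. Squaring both sides verifies
$$\langle w,y+z\rangle=(\alpha_1+\alpha_2)\|y\|^2+(\alpha_1-\alpha_2)\|z\|^2\ge\|w\|\,\|y\|.$$
Hence $R^2\ge\|w+y+z\|^2\ge s^2/4+(\|y\|+\|w\|)^2$, which is (6).

Projecting $y$ onto $\mathcal P$ does not increase its distances to $x_v$ and $\pm z$. Round the projection to $x_u$. By (4), $u\in N_{R/2}(i)\cap N_{R/2}(l)$. Put $s'=sR/(2b)=s+O(\vartheta)$. Since $\sqrt{b^2-s^2/4}=(2b/R)\sqrt{R^2/4-s'^2/4}$, inequality (6) gives
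$$\|x_u-x_v\|\le\gamma(s')+C\vartheta.$$
This is below $0.9R$, so $h(u,v)\le R$. Applying $g$ proves (5).

**Conclusion.** Let $k=h(i,j)$. Every pair entering $(\Psi\ell)_{ij}$ has length at most $\ell_{ij}+R-k$. One of the two rays that extend the segment $[x_i,x_j]$ stays in $\mathcal P$. Rounding a point on this ray shows, by (4), that the bound is attained up to $O(\vartheta)$. Also by (4), $\ell_{ij}+R-k\ge R-1-O(\vartheta)$. So (5) gives $(\Psi\ell)_{ij}=\ell_{ij}+O(\vartheta)$. ∎

### S.3. Proof of Lemma 5.4

Lemma 5.3 provides estimates $\hat\ell_{ij}$ with error $O(t/C_0)$ for $h(i,j)\le R$. The other entries are infinite.

**Charts.** Given a vertex $o$, choose $l_0,\dots,l_d\in N_3(o)$ whose estimated distances best match those of $0,e_1,\dots,e_d$. The mismatch is $O(t/C_0)$, because $\mathcal P\cap B(x_o,2)$ contains a copy of this configuration. For $j\in N_{R-3}(o)$ put
$$y_j=\tfrac12\big(\hat\ell_{l_0j}^{\,2}+\hat\ell_{l_0l_k}^{\,2}-\hat\ell_{l_kj}^{\,2}\big)_{k=1}^d.$$
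Up to $O(t/C_0)$, the entries are $\langle x_j-x_{l_0},x_{l_k}-x_{l_0}\rangle$, and the Gram matrix of the vectors $x_{l_k}-x_{l_0}$ is the identity. By polar decomposition there is an isometry $\iota_o$ with $\|y_j-\iota_o(x_j)\|\le t/10$.

**Masses.** Let $O$ be a maximal independent set of $G_1$. For $o\in O$ define
$$\chi_o(j)=\frac{(2-\hat\ell_{oj})_+}{\sum_{o'\in O}(2-\hat\ell_{o'j})_+}.$$
Define $\chi_o(x)$ likewise from the true distances, for $x$ within $1/4$ of $\mathcal X$. The denominators are at least $1/2$ and have boundedly many nonzero terms. So $\chi_o(j)=\chi_o(x)+O(t)$ whenever $\|x-x_j\|=O(t)$.

In the chart at $o$, take all grid cubes of side $t$ whose center is within $(\sqrt d+1)t$ of some $y_j$. Assign each cube to a $y_j$ nearest to its center. Let $Y_{oj}$ be the preimage under $\iota_o$ of the cubes assigned to $j$. For fixed $o$ these sets are disjoint and cover $\mathcal X\cap B(x_o,3)$, and $Y_{oj}\subset B(x_j,Ct)$. Put
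$$\varphi_j=\sum_{o\in O}\chi_o(j)\mathbf 1_{Y_{oj}}.$$
The integrals $\int\varphi_j$ are computed by counting cubes, of which each chart has $O(t^{-d})=O(n)$. The sum $\sum_j\varphi_j$ is at most $1+Ct$ everywhere and at least $1-Ct$ on $\mathcal X$.

Move the mass of each $\varphi_j$ that lies outside $\mathcal X$ to the inside, by reflection along the normals of $\partial\mathcal X$. This has displacement $O(t)$ and Jacobian $1+O(t)$. The new sum $\rho=\sum_j\varphi_j$ has the stated bounds. Now cut $\mathcal X$ into pieces of diameter at most $t$. Divide each piece $Z$ into sets of $\rho$-measure $\int_Z\varphi_j$, and assign these to the respective vertices $j$. Vertex $j$ receives total measure $\int\varphi_j$, all within $B(x_j,Ct)$.

**Cells.** Choose a maximal set of vertices with mutual estimated distances at least $C_1t$. Assign each vertex to a nearest one with respect to $\hat\ell$. The resulting cell $Q$ of $z$ lies between $V(B(x_z,C_1t/4))$ and $V(B(x_z,2C_1t))$. Put $M_Q=\sum_{j\in Q}\int\varphi_j$, and let $\mathcal X_Q$ be the set assigned to the members of $Q$. For a large constant $C_1$, this set contains $\mathcal X\cap B(x_z,t)$. All claims follow. ∎

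### S.4. Proof of Lemma 5.5

For $S\subseteq V$ write $e(u;S)=\sum_{i,j\in S}a_iw_{ij}a_j|u_i-u_j|^q$, and define $e^0$ likewise from $\mathbf a^0$. Put $L=r^{-1/(d+1)}$. We have $r^de(u;V)=\sigma_qr^qE_q(u)$ and $r^qL^{d+q-1}\le r^{1/(d+1)}$. So for the inequality in (iii) it suffices to bound the double sum by $CL^{d+q-1}e(u;V)$.

A *patch* is a set $V(B(x,1/8))$ with $x\in\mathcal X$. By (3), its mass lies between $c$ and $C$. Let $\langle u\rangle_{S'}$ be the $m$-weighted mean on a patch $S'$. If all pairs in $S\times S'$ have distance at most $1$, Jensen's inequality gives
$$\sum_{i\in S}m_i|u_i-\langle u\rangle_{S'}|^q\le C\sum_{i\in S,\,j\in S'}a_i^0w_{ij}a_j^0|u_i-u_j|^q.\tag{7}$$
If $S$ is a patch too, this bounds the difference of the two means. By Hölder's inequality, chaining (7) along $k$ patches of bounded overlap costs a factor $Ck^{q-1}$.

**Case (A).** The blocks are the cells. Put $\theta=\max_Q\big(M_Q/\sum_Qd_i^{-1}\big)$. Balls of radius $\delta/r$ around the points of $Q$ cover $\mathcal X\cap B(x_z,t/2)$, so $|Q|\ge c(tr/\delta)^d$. Therefore
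$$2\theta/\min_id_i\le C\Delta(\delta/r)^d\le C(t/C_0)^d\le M_Q.$$
Choose the masses by Lemma 4.1 and put $\mathbf a=\mathbf a^0$. Then (i) and (ii) hold without error, and $m_i'\le3m_i$. For (iii), take $\tilde u=u$ and let $\bar u_Q$ be the mean on a patch centered at a point of $Q$. Summing (7) over $S=Q$ gives the bound $Ce(u;V)$.

**Case (B).** Divide each $M_Q$ equally among the members of $Q$, so that $m_i\le Ct^d$.

*Blocks.* Choose a maximal set of centers with mutual hop distances above $L$, and assign each vertex to a center nearest in hops. Any two points of $\mathcal X$ are joined within $\mathcal X$ by a curve of length at most $C$ times their distance. Hence $h(i,j)\le C\ell_{ij}+1$. It follows that the centers are $cL$-separated, and that the block $U$ of a center $o$ lies between $V(B(x_o,cL))$ and $V(B(x_o,L))$. Its mass $M_U=\sum_Um_i$ is of order $L^d$. In the original units its diameter is at most $2Lr\le t$.

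*Sites.* In the chart at $o$, choose among the vertices with $\hat\ell_{oz}\le2J+12$ one for which $y_z$ lies deepest in the convex hull of the $y_j$. Moving $2J+11$ units from $x_o$ along the inner normal of $\mathcal P$ shows that this depth is at least $2J+10$. The hull lies within $t/10$ of $\iota_o(\mathcal P)$. Thus $B(x_z,2J+9)\subset\mathcal X$. Define
$$\text{hole}=\{j:\hat\ell_{zj}\le2J\},\qquad\text{collar}=\{j:2J<\hat\ell_{zj}\le2J+6\}.$$
Their union, the *site*, lies in $U$.

Take a shortest path $z=v_0,\dots,v_{2J+3}$ to a vertex at hop distance $2J+3$. It is an induced path within the site. By (4), all neighbors of $v_0,\dots,v_{2J-2}$ lie in the hole, and the patch centered at the last vertex lies in the collar.

*Weights.* Let $\zeta_i$ equal $\epsilon:=r^{K+1}$ on the hole, a constant $\Lambda\ge1$ on the collar, and $1$ elsewhere. We fix $\Lambda$ below. With $\psi$ from (2), put
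$$a_i=\zeta_ia_i^0+\sum_{k=0}^{2J+3}\psi_k\mathbf 1\{i=v_k\},\qquad\theta=\max_id_i.$$
The parameter $\beta\in[1,1/\epsilon]$ is chosen separately in each block.

*Proof of (i).* At $\beta=1$ we have $\sum_Um_i'\le C\Lambda^2t^dM_U+C<M_U$. At $\beta=1/\epsilon$, the vertex $z$ alone contributes at least $c\beta^2/\Delta\ge cr^{-2}>M_U$. Bisection in $\beta$ gives (i).

*Proof of (ii).* Only edges that meet a site have changed. At one site their total weight, before or after the change and without selfloops, is at most $Cr^{-1/12}$. Indeed, $\psi_k\psi_{k+1}\le\beta^{1/J}\le r^{-1/12}$, and a path vertex with $\psi_k>1$ has only neighbors with $\zeta_j=\epsilon\le1/\beta$. The remaining terms sum to $O(1)$.

There are $O((Lr)^{-d})$ sites, and $O((Lr)^{1-d})$ of them lie within distance $1$ of a regular surface. The two errors in (ii) are therefore at most $Cr^{-1/12}L^{1-d}$ and $Cr^{-1/12}L^{-d}$. Both are at most $Cr^{1/4}$.

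*Proof of (iii).* Let $\bar u_U$ be the mean of $u$ on the patch at the end of the path. Since $d\ge2$, the shell $2J+\frac14\le\|x-x_z\|\le2J+\frac{23}4$ is connected. Patches centered in it lie in the collar, and every collar vertex is within $1/2$ of it. Chaining (7) in this shell, and then in the ball with the same outer radius, gives
$$\sum_{\text{collar}}m_i|u_i-\bar u_U|^q\le Ce^0(u;\text{collar}),\qquad\sum_{\text{site}}m_i|u_i-\bar u_U|^q\le Ce^0(u;\text{site}).\tag{8}$$

Let $\tilde u=\bar u_U$ on the hole of each block, and $\tilde u=u$ elsewhere. Edges leaving a hole end in its collar. By (8), they contribute at most $C_2e^0(u;\text{collar})$ to $e^0(\tilde u;V)$, where $C_2$ does not depend on $\Lambda$. Fix $\Lambda^2=1+C_2$. The added weight within the collar then pays for these edges, so $E_q^0(\tilde u)\le E_q(u)$.

Next, cover $U$ by $O(L^d)$ patches. Each is joined to the patch at $x_z$, on which $\tilde u=\bar u_U$, by a chain of $O(L)$ patches of bounded overlap. Hence
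$$\sum_Um_i|\tilde u_i-\bar u_U|^q\le CL^{d+q-1}\,e^0\big(\tilde u;V(B(x_o,CL))\big).\tag{9}$$
It remains to bound the terms $m_i'|u_i-\bar u_U|^q$. There are three kinds.

- Outside the hole and the path, $m_i'\le Cm_i$ and $u_i=\tilde u_i$, so (9) applies.
- In the hole but off the path, $m_i'\le\epsilon^2m_i$. By (8) and $\mathbf a\ge\epsilon\mathbf a^0$, these terms sum to at most $Ce(u;\text{site})$.
- On the path, every edge has weight at least $1$ and the last vertex has $a_i\ge1$. Jensen's inequality at that vertex, followed by summation along the path, gives $|u_i-\bar u_U|^q\le Ce(u;\text{site})$. By (i), these terms sum to at most $CL^de(u;\text{site})$.

The sites are disjoint and the balls in (9) have bounded overlap. Summing over the blocks proves (iii). ∎

### S.5. Proof of Lemma 5.6

Put $\phi(x)=\rho(x)\sqrt{\overline p_{T(x)}}$ on $\mathcal X$, and $\phi=0$ outside. By (3),
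$$E_q^0(u)=\frac1{\sigma_qr^q}\iint\phi(x)\,\phi(x+rz)\,w_{T(x)T(x+rz)}\,|u_{T(x)}-u_{T(x+rz)}|^q\,dx\,dz.\tag{10}$$
The weight $w$ in (10) lies between
$$\kappa^-(z)=\kappa(\|z\|+Ct)\,\mathbf 1\{\|z\|+Ct\le\log(1/r)\}\quad\text{and}\quad\kappa^+(z)=\kappa((\|z\|-Ct)_+).$$
Since $r\le t$, we have $\int(\kappa^+-\kappa^-)(1+\|z\|)^2\,dz\le Ct$.

**Regular sets.** The part of $\mathcal X$ within distance $s$ of $\partial A\cup\partial\mathcal X$ has volume $O(s)$. Pairs with an endpoint within $Ctr$ of these surfaces thus contribute $O(t)$ to (10). For the other pairs, $T$ preserves membership in $A$, and $\phi=(1+O(t))\sqrt{\overline p}$. For fixed $z$, the points $x\in\mathcal X$ that $\partial A$ separates from $x+rz$ have volume $O(r\|z\|)$. Therefore
$$E_1^0(\mathbf 1_{V(A)})=\frac2{\sigma_1r}\iint\kappa(\|z\|)\,\overline p(x)\,\mathbf 1\{x\in A\cap\mathcal X,\ x+rz\in\mathcal X\setminus A\}\,dx\,dz+O(t).$$

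The range $\|z\|>\tau/(4r)$ contributes $O(r)$. For the other $z$, write $x=y-rs\,\nu(y)$, where $y\in\partial A$, $\nu$ is the outer normal, and $0\le s\le\|z\|$. The Jacobian is $r(1+O(r\|z\|))$. The signed distance of $x+rz$ to $\partial A$ is $r(\langle z,\nu\rangle-s)+O(r^2\|z\|^2)$. So the values of $s$ with $x+rz\notin A$ have total length $\langle z,\nu\rangle_++O(r\|z\|^2)$.

The condition $x,x+rz\in\mathcal X$ agrees with $y\in\mathcal X^\circ$ unless $\mathrm{dist}(y,\partial\mathcal X)\le2r\|z\|$. The indicator of this exception is at most $e^{2\|z\|-\mathrm{dist}(y,\partial\mathcal X)/r}$, so it contributes $O(\varepsilon_r(A))$. Since $\int\kappa(\|z\|)\langle z,\nu\rangle_+\,dz=\sigma_1/2$, the first claim follows.

**Smooth functions.** The difference in (10) equals $r|\langle\nabla u(x),z\rangle|+O(tr+r^2\|z\|^2)$, with a constant depending on $u$. The second claim follows by dominated convergence.

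**Compactness.** We use Theorem 1.2 of Ponce (2004). Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $\varrho_n$ be radial probability densities concentrating at $0$. Suppose that $v_n$ is bounded in $L^q(\Omega)$ and
$$\int_\Omega\int_\Omega\frac{|v_n(x)-v_n(y)|^q}{\|x-y\|^q}\,\varrho_n(x-y)\,dx\,dy\le b.$$
The theorem states that $v_n$ is relatively compact in $L^q(\Omega)$, and that every limit $v$ satisfies $K_{q,d}\int_\Omega\|\nabla v\|^q\le b$. Here $K_{q,d}$ is the mean of $|z_1|^q$ on the unit sphere, and the integral is the total variation if $q=1$.

In (10) we have $\phi\ge(1-Ct)\sqrt{\overline p}$ on all of $\mathcal X$. Apply the theorem with $\varrho_n(x)$ proportional to $\|x\|^q\kappa^-(x/r)$, noting that $K_{q,d}\int\|z\|^q\kappa^-\to\sigma_q$. Taking $\Omega=\mathcal X^\circ$ gives compactness. Applying it to finitely many disjoint balls $B_k\subset\mathcal X^\circ$ gives
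$$\liminf E_q^0(u_n)\ge\sum_k\big(\inf_{B_k}\overline p\big)\int_{B_k}\|\nabla u\|^q.$$
By the Vitali–Besicovitch covering theorem, the supremum of the right side is $I_q(u)$. ∎

### S.6. Proof of Theorem 5.1

Take $\mathbf f$ and $\theta$ from Lemma 5.5.

**Part 1.** Put $s_U=\sum_Um_i'/\sum_Um_i$. Divide $T^{-1}(U)$ into sets $\Pi^{-1}(i)$, $i\in U$, of $\rho$-measure $r^dm_i'/s_U$. On $\Pi^{-1}(i)$ put $\omega=s_U\rho\,\overline p_i$. Then $\int_{\Pi^{-1}(i)}\omega=r^df_i/\theta$. The bounds on $\Pi$ and $\omega$ follow from Lemmas 5.4 and 5.5(i). For regular $A$, the sets $\Pi^{-1}(V(A))$ and $A\cap\mathcal X$ differ only within $Ct$ of $\partial A$.

**Part 2.** Combine Lemmas 5.5(ii) and 5.6. The same lemmas give $E_q(u|_V)\to I_q(u)$ for smooth $u$.

For the remaining parts, Lemma 5.5(iii) yields
$$\|u\circ\Pi-\tilde u\circ T\|_{L^q}^q\le Cr^{1/(d+1)}E_q(u),\qquad E_q^0(\tilde u)\le E_q(u).$$
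Hence the compactness statement and lower bound of Lemma 5.6 also hold with $(\Pi,E_q)$ in place of $(T,E_q^0)$.

**Part 3.** Write $\mu_i=\mathrm{Vol}(\{i\})$. Integrating over the level sets of a nonconstant $u$ gives
$$\min_S\mathrm{NCut}(S)\le\frac{\mathrm{Vol}(V)\,E_1(u)}{\frac12\sum_{i,j}\mu_i\mu_j|u_i-u_j|}.$$
For smooth $u$, the right side tends to its continuous counterpart. The indicator of any set of finite perimeter is an $L^1$ limit of smooth functions along which $I_1$ converges. Thus $\limsup\min\mathrm{NCut}\le\inf\mathrm{NCut}_{\overline p}$.

Let $S_n$ be the side of smaller volume of an optimal cut. The functions $\mathbf 1_{S_n}/\mathrm{Vol}(S_n)$ have bounded energy $E_1$, and their compositions with $\Pi$ have $L^1$ norm between $c$ and $C$. These compositions are therefore relatively compact, hence uniformly integrable. So $\mathrm{Vol}(S_n)$ stays away from zero.

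Every subsequence now has a further subsequence with $\mathbf 1_{S_n}\circ\Pi\to\mathbf 1_A$ and $0<\mathrm{vol}_{\overline p}(A)\le1/2$. The volumes converge by part 1, and $\mathrm{cut}_{\overline p}(A)\le\liminf\mathrm{Cut}(S_n)$. So $A$ is a minimizer, and the minimal values converge.

**Part 4.** By (1), the rescaled eigenvalues are the min–max values of $E_2(u)/\sum_i\mu_iu_i^2$. Let $\lambda_k^*$ be the Neumann eigenvalues. Smooth functions are dense in $H^1$, so smooth test spaces show that the $k$-th rescaled eigenvalue has upper limit at most $\lambda_k^*$.

Pass to a subsequence on which the first $k$ rescaled eigenvalues tend to limits $\lambda_j'\le\lambda_j^*$. By compactness we may assume that the score vectors, composed with $\Pi$, tend to functions $u^1,\dots,u^k$. These are orthonormal in $L^2(\overline p)$. The lower bound, applied to linear combinations, gives
$$I_2\Big(\sum_jc_ju^j\Big)\le\sum_jc_j^2\lambda_j'.$$
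The min–max principle now implies $\lambda_j'=\lambda_j^*$. Finally, orthonormality and $I_2(u^j)\le\lambda_j^*$ show by induction on $j$ that $u^j$ is an eigenfunction for $\lambda_j^*$. ∎

### S.7. Proof of Theorem 5.2

Put $s_0=\eta/\sqrt d$ and take the points $\mathcal X\cap s_0r\mathbb Z^d$. Every point of $\mathcal X$ lies in a closed ball of radius $\eta r/2$ inside $\mathcal X$, and this ball contains a grid point. So $\delta\le\eta r$. All degrees are of order $\eta^{-d}$.

Let $\overline w_{ij}$ be any real edge weights, with the normalization absorbed. Define
$$F(\nu)=\sum_{i<j}\overline w_{ij}\,|\langle x_i-x_j,\nu\rangle|.$$
For a unit vector $\nu$ we have $\int\mathrm{Cut}(V(A_{\nu,s}))\,ds=F(\nu)$ and $\int\mathrm{cut}_{\overline p}(A_{\nu,s})\,ds=1$. By homogeneity, $|F(\nu)-\|\nu\||\le\mathrm{err}\cdot\|\nu\|$ for all $\nu$.

The first coordinate of an edge vector is zero or has modulus at least $s_0r$. Its second coordinate has modulus at most $r$. Hence $s\mapsto F(e_1+se_2)$ is affine on $[0,s_0]$. In contrast, $\sqrt{1+s^2}$ has second derivative at least $2^{-3/2}$ there. Taking second differences at $0,s_0/2,s_0$ gives $2^{-3/2}s_0^2/4\le4\sqrt2\,\mathrm{err}$. ∎

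### S.8. Proofs of Corollary 5.7 and Proposition 2.1

We use a standard consequence of Chernoff's bound, a union bound over a grid, and the Borel–Cantelli lemma. Almost surely, for large $n$, every ball centered in $\mathcal X$ with radius $C(\log n/n)^{1/d}\le s\le\mathrm{diam}\,\mathcal X$ contains at least $cns^d$ points. If the density is bounded, it contains at most $Cns^d$ points.

**Corollary 5.7.** These counts give $\delta/r\le C\eta_n$ and $\min_id_i\ge cnr^d$. So $\Delta\le Cr^{-d}$, which proves (ii).

In (i), summing over shells gives $\Delta\le C$. A ball of radius $r\log(1/r)$ eventually contains fewer than $k$ points, so the $k$NN graph has all the edges required in Section 5.1. Thus (A) holds.

Each cell has at least $cn(tr)^d$ members. The construction in case (A) therefore gives $m_i\le3\theta/d_i\le C/(nr^d)$, and so $\mu_i\le C/n$. For measurable $A$ and continuous $v$, part 1 of Theorem 5.1 and the strong law of large numbers yield, almost surely,
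$$\limsup|\mathrm{Vol}(V(A))-\mathrm{vol}_{\overline p}(A)|\le C\|\mathbf 1_A-v\|_{L^1(\mathcal X)}.$$
Let $v\to\mathbf 1_A$ along a sequence. ∎

**Proposition 2.1.** Here $a_i=1/d_i$. Since $\sum_jw_{ij}=d_i$, each vertex on the sparse side contributes at most $1/\min_jd_j$ to $\mathrm{cut}(H)$, where $j$ ranges over the dense side. This minimum is at least $c_dnr^dp_+$, and at most $C_dnrp_-$ vertices contribute. Hence $\mathrm{cut}(H)\le C_dr^{1-d}p_-/p_+$.

Away from $H$ and the boundary, place $c_dr^{1-d}$ disjoint pairs of balls of radius $r/8$, each pair symmetric about $H'$ with centers $r/2$ apart. Each ball has $\sum_i1/d_i\ge c_d$, and the two balls of a pair are completely joined. Hence $\mathrm{cut}(H')\ge c_dr^{1-d}$. ∎
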